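# Pessimism is Occupancy Clipping: Duality, Computation, and Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline occupancy-based policy gradient maximizes the return of an occupancy that has been recursively clipped to the data. We ask how this compares with ideal pessimism, which maximizes the worst return over all MDPs of near-maximal likelihood. The ideal problem is a non-rectangular robust MDP, and it is usually relaxed or treated as non-convex. We show that if each layer has one state absent from the data, then ideal pessimism *is* recursive clipping. The worst-case occupancy obeys the clipping recursion, under a tilted kernel and with thresholds inversely proportional to the value-to-go. The ideal problem has a saddle point with a Markov policy, and it can be solved to any precision in polynomial time. If clipping is forbidden, even evaluating one policy is NP-hard. The same duality shows what constant thresholds achieve, and gives return certificates with the optimal error exponent on every instance.

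## 1 Introduction

An offline learner must decide how much of a policy's return to believe. Huang, Chen, and Jiang [HCJ23] propose to run the Bellman flow forward and discard, at every step, the mass that exceeds a fixed multiple of the data distribution. Huang and Jiang [HJ24] make the return of this *recursively clipped occupancy* the objective of an offline policy gradient (PG) method, and observe that its gradient behaves pessimistically. Clipping was introduced to keep density ratios bounded, and its thresholds are inputs. This leaves a question about the objective itself: *is clipping a convenient substitute for pessimism, or is it what pessimism would choose to do?*

The natural standard of comparison is the worst return over all models that pass a likelihood-ratio test. Maximizing it has strong statistical guarantees [US22; WZLS24; LKS25]. However, one likelihood budget is shared by all state-action pairs, so dynamic programming does not apply. Coupled uncertainty sets are NP-hard in general [WKR13], and the customary remedy gives every pair the whole budget [NE05]. This can be very conservative. On a deterministic chain of length $H$ with unit data weights and a final reward of one, it replaces the true worst case $e^{-\varepsilon}$ at budget $\varepsilon$ by $e^{-H\varepsilon}$.

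We find that no relaxation is needed. A model may move probability to a state that the data never shows, and from the learner's side this mass is simply clipped. The observed transition probabilities then sum to *at most* one, and the problem becomes convex in their logarithms.

Earlier work is discussed in App. A. Our results fall into two groups.

1. **Worst-case occupancies** (Sec. 3). The ideal pessimistic return of a policy equals a recursively clipped return, whose thresholds and kernel we identify (Thm. 3.1). Clipped returns with constant thresholds bound it from both sides (Thm. 3.2).

2. **Pessimistic optimization** (Sec. 4). The ideal problem is equivalent to a concave-convex game over clipped weights (Thm. 4.1), which we solve in polynomial time (Thm. 4.2). We know of no earlier polynomial-time algorithm for it. Without clipping the problem is NP-hard (Prop. 4.1). The game also gives finite-sample certificates with no coverage assumption, both in tabular MDPs and under function approximation.

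## 2 Preliminaries

**Finite-horizon MDPs.** Fix a finite action set $\mathcal A$ and a finite layered state space $\mathcal S=\dot\cup_{h=0}^H\mathcal S^h$ with $\mathcal S^0=\{s_0\}$. An unknown initial distribution can be treated as one more transition. For $h<H$, an MDP $M$ assigns to each pair $x=(s,a)\in\mathcal S^h\times\mathcal A$ a finitely supported law of $(r,s')\in[0,1]\times\mathcal S^{h+1}$.

We call $e=(x,r,s')$ a *transition*, and write $P_M(e)$ for its probability given $x$. In any expression involving $e$, the symbols $x,s,a,r,s'$ denote its components. Policies are Markov and may be stochastic. The return is $J_M(\pi)$, and the value functions are $V_M^\pi$ and $V_M^*$.

**Offline data.** A *data measure* is a nonnegative function $D$ on transitions with finite support $E$. It may be a population distribution or a table of counts. Let $E_x$ be the transitions of $E$ that leave $x$, and set $D(x)=\sum_{e\in E_x}D(e)$ and $P(e)=D(e)/D(x)$. A pair is *observed* if $D(x)>0$.

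**Ideal pessimism.** For $\varepsilon>0$, define

$$\mathrm{KL}_D(M)=\sum_{e\in E}D(e)\log\frac{P(e)}{P_M(e)},\qquad \mathcal M_\varepsilon=\{M:\mathrm{KL}_D(M)\le\varepsilon\}.$$

For counts, $\mathcal M_\varepsilon$ is the set of models whose log-likelihood is within $\varepsilon$ of the maximum. We study

$$L_\varepsilon(\pi)=\inf_{M\in\mathcal M_\varepsilon}J_M(\pi),\qquad L^*_\varepsilon=\sup_\pi L_\varepsilon(\pi),\qquad U_\varepsilon=\inf_{M\in\mathcal M_\varepsilon}\max_\pi J_M(\pi).$$

Clearly $L^*_\varepsilon\le U_\varepsilon$. The following assumption is in force throughout.

**Assumption 2.1.** Each layer $h\ge1$ has a state $\bot_h$ that occurs in no transition of $E$.

With $n$ samples per layer, this is automatic if these layers have more than $2n$ states. Otherwise one can adjoin the states. Doing so enlarges $\mathcal M_\varepsilon$, so the resulting lower bounds on the return remain valid.

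**Sub-stochastic kernels.** Let $\mathcal Q_\varepsilon$ be the set of $q\in(0,1]^E$ such that

$$\kappa(x):=\sum_{e\in E_x}q(e)\le1\ \text{ for all }x,\qquad \mathrm{KL}_D(q):=\sum_{e\in E}D(e)\log\frac{P(e)}{q(e)}\le\varepsilon.$$

Under $q$, an episode at $x$ follows $e\in E_x$ with probability $q(e)$, and otherwise ends. Its expected return is $J_q(\pi)$.

**Lemma 2.1.**

1. $\mathcal Q_\varepsilon$ is compact, $L_\varepsilon(\pi)=\min_{q\in\mathcal Q_\varepsilon}J_q(\pi)$, and $U_\varepsilon=\min_{q\in\mathcal Q_\varepsilon}\max_\pi J_q(\pi)$. The extrema defining $L_\varepsilon(\pi)$, $L_\varepsilon^*$ and $U_\varepsilon$ are attained.
2. In the coordinates $\log q$, the set $\mathcal Q_\varepsilon$ and the function $J_q(\pi)$ are convex.
3. For $\xi>0$, we have $0\le U_\varepsilon-U_{\varepsilon+\xi}\le H\xi/\varepsilon$.

**Definition 2.1** (Recursively clipped occupancy). Let $K$ be a stochastic kernel on $E$, and let $C(x)\in[0,\infty]$ be thresholds, with $\infty\cdot0=0$. Starting from $\bar d(s_0)=1$, set

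$$m(x)=\bar d(s)\pi(a|s)\wedge C(x)D(x),\qquad \bar d(s')=\sum_{e\text{ into }s'}m(x)K(e).$$

The clipped return is $\bar J(\pi;K,C)=\sum_e m(x)K(e)\,r$. We write $\bar J_C(\pi)$ when $K=P$ and $C$ is constant.

The latter is the objective of [HJ24, Sec. 4.1], with one state-action threshold in place of separate state and action thresholds.

## 3 Worst-case Occupancies

### 3.1 The worst case is recursively clipped

By Lem. 2.1, first-order conditions identify the global worst case. They turn out to be the clipping recursion.

**Theorem 3.1.** *Fix $\pi$ with $L_\varepsilon(\pi)>0$, and $q\in\mathcal Q_\varepsilon$. Under $q$, let $d(x)$ be the probability that $\pi$ selects $x$, and let $V,Q$ be its value functions. Then $q$ attains $L_\varepsilon(\pi)$ if and only if $\mathrm{KL}_D(q)=\varepsilon$ and, for some $\lambda>0$ and all $e\in E$,*

$$q(e)\Big[\lambda D(x)+d(x)\big(r+V(s')-Q(x)\big)\Big]=\lambda D(e),\qquad d(x)Q(x)\le\lambda D(x).\tag{1}$$

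*For such $q$, let $\widetilde P(e)=q(e)/\kappa(x)$ and $\widetilde Q(x)=Q(x)/\kappa(x)$. The state occupancy under $q$ is the clipped occupancy with kernel $\widetilde P$ and thresholds $\lambda/\widetilde Q$, and*

$$L_\varepsilon(\pi)=\bar J\big(\pi;\ \widetilde P,\ \lambda/\widetilde Q\big).$$

Here $\widetilde Q(x)$ is the value-to-go of the mass that survives at $x$, and $\lambda/0=\infty$.

The adversary is free to discard mass anywhere. It does so only where the occupancy exceeds a threshold, and it then discards exactly the excess. Its rule differs from that of [HJ24] in two ways. First, the quantity capped at a constant is the density ratio *times the value-to-go*. Second, the surviving mass is tilted toward worse outcomes. When transitions and rewards are deterministic, $\widetilde P=P$ and only the first difference remains.

**Pessimistic policy gradient.** Let $\pi_\theta$ be a differentiable, fully supported policy, and let $q$ be a worst case at $\theta$. The function $J_q(\pi_{\theta'})$ bounds $L_\varepsilon(\pi_{\theta'})$ from above and touches it at $\theta'=\theta$. So wherever $L_\varepsilon(\pi_\theta)$ is positive and differentiable, the PG theorem gives

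$$\nabla L_\varepsilon(\pi_\theta)=\lambda\sum_xD(x)\,w(x)\,\nabla\log\pi_\theta(a|s),\qquad w(x):=\frac{d(x)Q(x)}{\lambda D(x)}\in[0,1].\tag{2}$$

This is the counterpart of [HJ24, Prop. 4.1] for ideal pessimism. Its weights are bounded under any data distribution, although no bound was imposed.

### 3.2 Constant thresholds

The next result locates the original objective relative to the ideal one.

**Theorem 3.2.** *For every policy $\pi$ and all $C,\varepsilon>0$,*

$$\bar J_C(\pi)-\sqrt{2HC\varepsilon\,\bar J_C(\pi)}\ \le\ L_\varepsilon(\pi)\ \le\ \bar J_{1/\varepsilon}(\pi).$$

*The first inequality also holds for the clipped and smooth-clipped returns of [HJ24], with $C=\max_hC_h^{\mathbf s}C_h^{\mathbf a}$.*

The first inequality is a standard change of measure. It shows that maximizing $L_\varepsilon$ competes with all thresholds at once. The second is a converse: pessimism never credits more return than survives clipping at level $1/\varepsilon$. Its proof uses the pessimistic value function of [HJ24] as a minimum cut for the clipped flow.

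Constant thresholds do not determine $L_\varepsilon$. Take one step and one pair with $D(x)=1$. A constant reward of $1/2$ and a fair $\{0,1\}$ reward have the same $\bar J_C$ for every $C$. Their pessimistic returns are $\frac12e^{-\varepsilon}$ and $\frac12(1-\sqrt{1-e^{-2\varepsilon}})$, so they lose order $\varepsilon$ and order $\sqrt\varepsilon$, respectively.

## 4 Pessimistic Policy Optimization

The function $L_\varepsilon(\pi)$ need not be concave in $\pi$. Following Eq. (2), we optimize over the clipped weights instead.

### 4.1 A game over clipped weights

For $w:\mathcal S\times\mathcal A\to[0,1]$, let $\pi_w(a|s)\propto w(s,a)D(s,a)$, with an arbitrary choice where the normalizer vanishes. For $V:\mathcal S\to(0,\infty)$, define

$$\Delta_V(e)=\frac{r+V(s')-V(s)}{V(s)},\qquad \mathcal L(w,V)=\sum_{e\in E}D(e)\log\big(1+w(x)\Delta_V(e)\big).$$

Since $\Delta_V>-1$, the function $\mathcal L$ is finite and concave in $w$. It is convex in $u=\log V$, because each logarithm is a log-sum-exp:

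$$\log\big(1-w(x)+w(x)\,r\exp(-u(s))+w(x)\exp(u(s')-u(s))\big).$$

Two lemmas connect $\mathcal L$ with the likelihood region, one in each direction.

**Lemma 4.1.** *For all $M\in\mathcal M_\varepsilon$, all $w$, and all $\eta>0$, we have $\mathcal L(w,V_M^{\pi_w}+\eta)\le\varepsilon$ and $\mathcal L(w,V_M^*+\eta)\le\varepsilon$.*

**Lemma 4.2.** *If $V>0$ and $\max_w\mathcal L(w,V)\le\varepsilon$, then $U_\varepsilon\le V(s_0)$.*

Define the value certified by $w$ as

$$\ell_\varepsilon(w)=\inf\{V(s_0):V>0,\ \mathcal L(w,V)\le\varepsilon\}.$$

**Theorem 4.1.** *Every $w$ satisfies $L_\varepsilon(\pi_w)\ge\ell_\varepsilon(w)$, and*

$$\max_\pi\min_{M\in\mathcal M_\varepsilon}J_M(\pi)\ =\ \min_{M\in\mathcal M_\varepsilon}\max_\pi J_M(\pi)\ =\ \sup_w\ell_\varepsilon(w).$$

Thus a single *least favorable model* holds every policy to return at most $L_\varepsilon^*$. In particular, history-dependent policies and mixtures of policies cannot improve on the best Markov policy.

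### 4.2 Algorithm and analysis

For $\eta\in(0,1]$ and $v\ge\eta$, let

$$g_v(w)=\min\{\mathcal L(w,V):V\in[\eta,H+\eta]^{\mathcal S},\ V(s_0)\le v\}.$$

Evaluating $g_v$ is a convex problem over a box, and $g_v$ is concave on the unit cube. Alg. 1 searches for the largest $v$ that can be certified.

---

**Algorithm 1** Pessimism by clipped weights

**Input:** data measure $D$; radius $\varepsilon$; accuracy $\eta\in(0,1]$

1. Set $\xi=\eta\varepsilon/(3H)$, $v_-=\eta$ and $v_+=H+\eta$. Let $\widehat\pi$ be arbitrary.
2. While $v_+-v_->\eta$:
   - Set $v=(v_-+v_+)/2$.
   - Find $w$ with $g_v(w)\ge\max g_v-\xi$, and $\widehat g$ with $|\widehat g-g_v(w)|\le\xi$.
   - If $\widehat g>\varepsilon+\xi$, set $v_-=v$ and $\widehat\pi=\pi_w$. Otherwise set $v_+=v$.
3. Return $\widehat\pi$ and $\widehat L=v_--\eta$.

---

**Theorem 4.2.** *Alg. 1 satisfies $L_\varepsilon(\widehat\pi)\ge\widehat L\ge L_\varepsilon^*-3\eta$. For rational inputs, it runs in time polynomial in $H$, the encoding length of $(D,\varepsilon)$, and $\log(1/\eta)$.*

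*Remark 4.1.* Thms. 4.1 and 4.2 also hold for $\gamma$-discounted MDPs with one state absent from the data. Use $\gamma V(s')$ in $\Delta_V$, and $1/(1-\gamma)$ in place of $H$. In the proof of Lem. 4.1, the sum that vanishes becomes nonpositive. In the proof of Lem. 4.2, monotonicity and contraction of the Bellman operator replace backward induction.

**Hardness without clipping.** Suppose the learner is told that every possible outcome of an observed pair appears in $E$. The adversary must then keep $\kappa(x)=1$ at those pairs. This extra knowledge makes the problem intractable.

**Proposition 4.1.** *It is NP-hard to approximate*

$$\min\{J_q(\pi):q\in\mathcal Q_\varepsilon,\ \kappa(x)=1\text{ for all observed }x\}$$

*within any constant factor, even when $H=2$. Unless $\mathrm P=\mathrm{NP}$, it cannot be computed to additive accuracy $\eta$ in the time bound of Thm. 4.2.*

### 4.3 Statistical guarantees

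Let $M^\star$ be the true MDP. In each layer we observe $n$ i.i.d. transitions from $D_h(e)=d_h^D(s)\pi^D(a|s)P_{M^\star}(e)$, and the layers are independent. From here on, $D=\sum_hD_h$ is the population measure. The empirical measure $\widehat D$ is the table of counts divided by $n$, and $\widehat{\mathcal L}$ is the corresponding game. Let $\Lambda=\log((H+2)/\eta)$.

A learner outputs a policy $\widehat\pi$ and a certificate $\widehat L$. It is *$\delta$-sound* in $M$ if $\mathbb P_M(J_M(\widehat\pi)<\widehat L)\le\delta$, where $\mathbb P_M$ uses the same $d^D$ and $\pi^D$. The saddle point makes $L^*_\varepsilon$ a limit for all learners.

**Proposition 4.2.** *If a learner is $\delta$-sound in a least favorable model of radius $\varepsilon$, then*

$$\mathbb P_{M^\star}(\widehat L>L^*_\varepsilon)\le\frac{n\varepsilon+\log2}{\log(1/\delta)}.$$

For $\delta<1/4$, the right side equals $1/2$ at $\varepsilon=\log(1/(4\delta))/(2n)$. Alg. 1 attains the same benchmark at a radius enlarged by the size of the problem.

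**Theorem 4.3.** *Suppose $D$ has at most $k$ transitions in its support. Run Alg. 1 on $\widehat D$ with radius $\varepsilon_0=(k\log(n+1)+\log(1/\delta))/n$. With probability at least $1-\delta$,*

$$J_{M^\star}(\widehat\pi)\ \ge\ \widehat L\ \ge\ L^*_{20\Lambda\varepsilon_0}-4\eta.$$

**Optimality.** At the level of error exponents, the two bounds agree exactly.

**Corollary 4.1.** *Fix $\varepsilon>0$, and run Alg. 1 on $\widehat D$ with radius $\varepsilon$ and $\eta=1/n$. It is $e^{-n\varepsilon+o(n)}$-sound in every MDP, and $\widehat L\to L^*_\varepsilon$ almost surely under $M^\star$. No learner with this soundness has a certificate that converges in probability under $M^\star$ to a larger constant.*

**Function approximation.** The game $\widehat{\mathcal L}$ is an average over transitions, so it needs no estimate of a model or a density. Let $\mathcal W$ be a finite class of $[0,1]$-valued weights, and $\mathcal V$ a finite class of $[0,H]$-valued functions of the state. As in [HJ24], suppose $\pi^D$ is known, so that $\pi_w\propto w\pi^D$ can be computed. With the convention $\min\emptyset=0$, define

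$$\widehat\ell(w)=\min\Big\{V(s_0):V\in\mathcal V,\ n\widehat{\mathcal L}(w/2,V+\eta)\le\log(2|\mathcal W|/\delta)\Big\}.$$

**Theorem 4.4.** *Suppose $V_{M^\star}^{\pi_w}\in\mathcal V$ for all $w\in\mathcal W$. Let $\widehat w$ maximize $\widehat\ell$ over $\mathcal W$, and set $\varepsilon=20\Lambda\log(2|\mathcal W||\mathcal V|/\delta)/n$. With probability at least $1-\delta$,*

$$J_{M^\star}(\pi_{\widehat w})\ \ge\ \widehat\ell(\widehat w)\ \ge\ \max_{w\in\mathcal W}\ell_\varepsilon(w)-\eta.$$

If $\mathcal W$ contains one $\eta$-maximizer of $\ell_\varepsilon$, the certificate is at least $L^*_\varepsilon-2\eta$. By Thm. 3.2, it is then at least $\bar J_C(\pi)-H\sqrt{2C\varepsilon}-2\eta$ for all $\pi$ and $C$ simultaneously. This estimator uses a value class, so its assumptions are not comparable with those of [HJ24].

## 5 Conclusion

Recursive clipping is the optimality condition of likelihood-based pessimism. Allowing mass to be clipped makes the worst-case problem convex, and the best pessimistic policy can then be computed in polynomial time. Two questions remain open. We do not know an oracle-efficient implementation of Thm. 4.4 for general function classes. We also do not know how much of the complexity term in the finite-sample radii is necessary on a given instance.

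## Appendix

## A Related work

Recursive clipping is due to [HCJ23], and its use as a PG objective to [HJ24]. More recently, [LK26] estimate a coverage-stopped occupancy without completeness assumptions. In these works the truncation rule is specified in advance. Thm. 3.1 derives a rule from the likelihood.

Pessimism over a version space of models is analyzed statistically in [US22; WZLS24]. The bounds of [WZLS24] are horizon-free under single-policy coverage, and the first inequality of Thm. 3.2 is of the same kind. Likelihood regions for MDPs appear in [NE05; WKR13], where they are replaced by rectangular supersets.

The closest work is [LKS25]. Following [VMK21], it proves large-deviation optimality of a coupled relative-entropy region for average rewards, and treats the resulting program as non-convex. Cor. 4.1 is an optimality statement of that type. What we add is that a polynomial-time algorithm attains it in our setting. We do not treat average rewards. The coupled program for one policy also arises in [AWPA25], which applies PG in an auxiliary MDP. Certification exponents for logs that form a history tree are studied in [Wan26].

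Several ingredients are borrowed.

- Lem. 2.1 uses the change of variables of geometric programming. In [CJJ+17], sub-stochastic geometric programs serve as relaxations of parametric MDPs. Here the program is exact.
- The computation at a single pair in Lem. 4.2 is the empirical likelihood duality of [HT10]. The factors $1+w\Delta_V$ are bets in the sense of [WR24].
- Linearizing the logarithm in $\mathcal L$ gives the weighted Bellman residual of [JH20]. In [DNC+20], such residuals are combined with empirical likelihood to evaluate a fixed policy.
- Extracting $\pi_w$ from weights is standard [ZHH+22], and the assumption on $\mathcal V$ in Thm. 4.4 appears in [RZY+23].
- Halving the weights in Lem. C.1 is the usual mixing device from the analysis of maximum likelihood.

## B Proofs for Sec. 2 and Sec. 3

**Proof of Lem. 2.1.** *Part 1.* Each term of $\mathrm{KL}_D(q)$ is at least $D(e)\log P(e)$. The constraint $\mathrm{KL}_D(q)\le\varepsilon$ therefore bounds every $q(e)$ away from zero, and $\mathcal Q_\varepsilon$ is compact.

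Summing over paths $(e_0,\dots,e_h)$ in $E$ that start at $s_0$, we have

$$J_q(\pi)=\sum_{h<H}\ \sum_{(e_0,\dots,e_h)}r(e_h)\prod_{t\le h}\pi(a_t|s_t)\,q(e_t).\tag{3}$$

Given $M\in\mathcal M_\varepsilon$, the restriction $q$ of $P_M$ to $E$ lies in $\mathcal Q_\varepsilon$. Rewards are nonnegative, so $J_q(\pi)\le J_M(\pi)$ for all $\pi$.

Conversely, given $q\in\mathcal Q_\varepsilon$, send the missing probability at every pair of layer $h$ to $\bot_{h+1}$, with reward zero. All pairs at the states $\bot_h$ are unobserved, so no further reward follows. This defines $M\in\mathcal M_\varepsilon$ with $J_M(\pi)=J_q(\pi)$ for all $\pi$. The extrema are attained by compactness and the joint continuity of Eq. (3).

*Part 2.* In the coordinates $\log q$, the function $\mathrm{KL}_D(q)$ is affine. Both $\kappa(x)$ and Eq. (3) are nonnegative combinations of exponentials of linear functions.

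*Part 3.* The first inequality follows from $\mathcal Q_\varepsilon\subseteq\mathcal Q_{\varepsilon+\xi}$. For the second, let $q'$ attain $U_{\varepsilon+\xi}$. Set $t=\xi/(\varepsilon+\xi)$ and $q=(q')^{1-t}P^t$. Then $q$ is sub-stochastic by convexity, and $\mathrm{KL}_D(q)=(1-t)\mathrm{KL}_D(q')\le\varepsilon$. Also $J_q(\pi)\le(1-t)J_{q'}(\pi)+tH$ for all $\pi$. ∎

**Proof of Thm. 3.1.** Minimizing $J_q(\pi)$ over $\log q$ is a differentiable convex program. The point $(1-t)P$ is strictly feasible for small $t>0$, so the KKT conditions are necessary and sufficient.

By Eq. (3), the derivative of $J_q(\pi)$ with respect to $\log q(e)$ is $d(x)q(e)(r+V(s'))$. The KKT conditions thus ask for $\lambda\ge0$ and $\beta(x)\ge0$ such that

$$q(e)\big[d(x)(r+V(s'))+\beta(x)\big]=\lambda D(e),\tag{4}$$

together with $\beta(x)(1-\kappa(x))=0$ and $\lambda(\mathrm{KL}_D(q)-\varepsilon)=0$. Summing Eq. (4) over $E_x$ gives

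$$d(x)Q(x)+\beta(x)\kappa(x)=\lambda D(x).\tag{5}$$

Suppose $q$ is optimal. If $\lambda=0$, then $d(x)Q(x)=0$ for all $x$. This gives $J_q(\pi)=0$, contrary to assumption. So $\lambda>0$ and $\mathrm{KL}_D(q)=\varepsilon$. Since $\beta\kappa=\beta$, Eq. (5) gives $\beta=\lambda D-dQ\ge0$. Substituting into Eq. (4) yields Eq. (1).

Conversely, suppose Eq. (1) holds and $\mathrm{KL}_D(q)=\varepsilon$. Define $\beta=\lambda D-dQ\ge0$. Then Eq. (4) holds, and Eq. (5) gives $\beta\kappa=\beta$. All KKT conditions are satisfied.

Finally, set $m=\kappa d$ at observed pairs, so that $m\widetilde Q=dQ=\lambda D-\beta$.

- If $\kappa(x)=1$, then $m(x)=d(x)\le\lambda D(x)/\widetilde Q(x)$.
- If $\kappa(x)<1$, then $\beta(x)=0$, so $m(x)=\lambda D(x)/\widetilde Q(x)\le d(x)$.

In both cases $m=d\wedge(\lambda/\widetilde Q)D$. Moreover $m(x)\widetilde P(e)=d(x)q(e)$. By induction on the layer, Def. 2.1 reproduces the state occupancy under $q$. Its return is $\sum_ed(x)q(e)r=J_q(\pi)$. ∎

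**Proof of Thm. 3.2.** *Lower bound.* Modify $\pi$ so that, after selecting $x$, it executes $x$ with probability $m(x)/(\bar d(s)\pi(a|s))$ and otherwise stops. Take $0/0=0$. Under $P$, this policy executes $x$ with probability $m(x)$ and has return $\bar J:=\bar J_C(\pi)$. Under $M\in\mathcal M_\varepsilon$, its return $J'$ is at most $J_M(\pi)$.

By the chain rule and $m\le CD$, the divergence between its two trajectory laws is

$$\sum_xm(x)\,\mathrm{KL}\big(P(\cdot|x)\,\|\,P_M(\cdot|x)\big)\le C\varepsilon.$$

Returns lie in $[0,H]$, so data processing gives $\mathrm{kl}(\bar J/H\,\|\,J'/H)\le C\varepsilon$, where $\mathrm{kl}$ is the binary divergence. For $p'<p$,

$$\mathrm{kl}(p\|p')=\int_{p'}^p\frac{p-t}{t(1-t)}\,dt\ge\frac{(p-p')^2}{2p}.$$

Hence $\bar J-J'\le\sqrt{2HC\varepsilon\bar J}$. We used only the flow equation and $m(x)\le\bar d(s)\pi(a|s)\wedge CD(x)$. Both hold for the occupancies of [HJ24].

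*Upper bound.* Let $C=1/\varepsilon$. Let $\mathcal K$ consist of the unobserved pairs and the pairs with $m(x)<\bar d(s)\pi(a|s)$. On $\mathcal K$ we have $m=CD$. Starting from $\bar V=0$ on layer $H$, define

$$G(x)=\sum_{e\in E_x}P(e)(r+\bar V(s')),\qquad \bar V(s)=\sum_{a:\,(s,a)\notin\mathcal K}\pi(a|s)G(s,a),$$

and let $y=G\cdot\mathbf 1_{\mathcal K}$. Computing $\sum_xm(x)G(x)$ over layer $h$ in two ways gives

$$\sum_{e\text{ from layer }h}m(x)P(e)r+\sum_{s'\in\mathcal S^{h+1}}\bar d(s')\bar V(s')=\sum_{s\in\mathcal S^h}\bar d(s)\bar V(s)+C\sum_{x\text{ in layer }h}D(x)y(x).$$

Summing over $h$, we obtain $\bar J_C(\pi)=\bar V(s_0)+C\sum_xD(x)y(x)$.

Take any $\tau>C\sum_xD(x)y(x)$, and set $q(e)=P(e)\,\tau/(\tau+y(x))$. Then

$$\mathrm{KL}_D(q)=\sum_xD(x)\log\Big(1+\frac{y(x)}\tau\Big)\le\frac1\tau\sum_xD(x)y(x)\le\varepsilon.$$

We claim that the value of $\pi$ under $q$ is at most $\bar V+\tau$. This holds on layer $H$. If it holds on the next layer, the value of $x$ is at most $\frac{\tau}{\tau+y(x)}(G(x)+\tau)$. That expression equals $\tau$ on $\mathcal K$ and $G(x)+\tau$ elsewhere, and averaging over $\pi$ completes the induction.

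Thus $L_\varepsilon(\pi)\le\bar V(s_0)+\tau$. Let $\tau$ decrease to $C\sum_xD(x)y(x)$. ∎

## C Additional results and proofs for Sec. 4

### C.1 Proofs for Sec. 4.1

**Proof of Lem. 4.1.** Fix $V>0$ and an observed pair $x$. Since $\log t\le t-1$, and since $1+w(x)\Delta_V$ is positive on every outcome,

$$\sum_{e\in E_x}P(e)\log\frac{P_M(e)(1+w(x)\Delta_V(e))}{P(e)}\le\sum_{e\in E_x}P_M(e)(1+w(x)\Delta_V(e))-1\le w(x)\,\mathbb E_M[\Delta_V|x].$$

Multiplying by $D(x)$ and summing gives

$$\mathcal L(w,V)\le\mathrm{KL}_D(M)+\sum_s\sum_aD(s,a)w(s,a)\,\mathbb E_M[\Delta_V|s,a].$$

For $V=V_M^{\pi_w}+\eta$, the conditional expectation is the advantage function of $\pi_w$ divided by $V(s)$. The weights $D(s,a)w(s,a)$ are proportional to $\pi_w(a|s)$, so each inner sum vanishes. For $V=V_M^*+\eta$, every conditional expectation is nonpositive. ∎

**Proof of Lem. 4.2.** Let $w$ maximize $\mathcal L(\cdot,V)$, and set

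$$q(e)=\frac{P(e)}{1+w(x)\Delta_V(e)}.$$

Then $\mathrm{KL}_D(q)=\mathcal L(w,V)\le\varepsilon$.

Fix an observed $x$, and let $b=\sum_{e\in E_x}q(e)\Delta_V(e)$. The derivative of $\mathcal L$ in $w(x)$ is $D(x)b$. Optimality on $[0,1]$ therefore gives $w(x)b\ge0$ and $(1-w(x))b\le0$. Since $\sum_{e\in E_x}q(e)(1+w(x)\Delta_V(e))=1$, it follows that

$$\kappa(x)=1-w(x)b\le1,\qquad \sum_{e\in E_x}q(e)\frac{r+V(s')}{V(s)}=\kappa(x)+b=1+(1-w(x))b\le1.$$

The first inequality shows that $q\in\mathcal Q_\varepsilon$. The second says that $\sum_{e\in E_x}q(e)(r+V(s'))\le V(s)$, which also holds trivially at unobserved pairs. By backward induction, $J_q(\pi)\le V(s_0)$ for every $\pi$. Now apply Lem. 2.1. ∎

**Proof of Thm. 4.1.** By Lem. 4.1, $\ell_\varepsilon(w)\le J_M(\pi_w)+\eta$ for all $M\in\mathcal M_\varepsilon$ and $\eta>0$. Hence

$$0\le\ell_\varepsilon(w)\le L_\varepsilon(\pi_w)\le L^*_\varepsilon\le U_\varepsilon.$$

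It remains to find, for each $v\in(0,U_\varepsilon)$, a weight $w$ with $\ell_\varepsilon(w)\ge v$. By Lem. 2.1, $U_{\varepsilon+\xi}>v$ for some $\xi>0$. By Lem. 4.2, every $V>0$ with $V(s_0)\le v$ then has $\max_w\mathcal L(w,V)>\varepsilon+\xi$.

We use Sion's theorem [Sio58]: if $X$ is compact and convex, $Y$ is convex, and $f$ is continuous, concave on $X$ and convex on $Y$, then $\max_X\inf_Yf=\inf_Y\max_Xf$. Apply it to the cube of weights and the half-space $\{u=\log V:u(s_0)\le\log v\}$. It yields one $w$ such that $\mathcal L(w,V)\ge\varepsilon+\xi$ whenever $V(s_0)\le v$. Thus $\ell_\varepsilon(w)\ge v$. ∎

### C.2 Proofs for Sec. 4.2

**Proof of Thm. 4.2.** We show that the algorithm maintains

$$L_\varepsilon(\widehat\pi)\ge v_--\eta\qquad\text{and}\qquad U_\varepsilon\le v_++\eta.$$

Both inequalities hold initially.

If $\widehat g>\varepsilon+\xi$, then $g_v(w)>\varepsilon$. For any $M\in\mathcal M_\varepsilon$, the function $V=V_M^{\pi_w}+\eta$ takes values in $[\eta,H+\eta]$, and $\mathcal L(w,V)\le\varepsilon$ by Lem. 4.1. Hence $V(s_0)>v$, which preserves the first inequality. This step does not use Asm. 2.1.

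Otherwise, $\max_wg_v(w)\le\varepsilon+3\xi$. By Sion's theorem and compactness, some $V$ with $V(s_0)\le v$ has $\max_w\mathcal L(w,V)\le\varepsilon+3\xi$. Lem. 4.2 and Lem. 2.1 give $U_\varepsilon\le v+3H\xi/\varepsilon=v+\eta$.

At termination, $\widehat L\ge v_+-2\eta\ge U_\varepsilon-3\eta$.

For the running time, there are $O(\log(2H/\eta))$ iterations, and only the states and pairs occurring in $E$ affect $\mathcal L$. We use the standard guarantee of the ellipsoid method [GLS88]. A convex $G$-Lipschitz function on a rational box, given by an approximate evaluation oracle, can be minimized to accuracy $\xi$ in oracle time polynomial in the encoding length of the box and $\log(G/\xi)$.

The inner problem is convex and $2\|D\|_1$-Lipschitz in $\log V$, so rounding the endpoints of its box causes negligible error. This provides an evaluation oracle for $g_v$. On that box, $1+\Delta_V\in[\eta/(H+2),(H+2)/\eta]$. So $g_v$ is concave and $\|D\|_1(H+2)/\eta$-Lipschitz. Applying the guarantee to both problems proves the claim. ∎

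**Proof of Prop. 4.1.** We reduce from deciding whether a graph with $N$ edges has a vertex cover of size at most $k$. The actions are the graph's edges, and the observed states of layer 1 are its vertices. The data measure has two parts.

- For each edge $a=\{i,j\}$, give weight 1 to the zero-reward transitions from $(s_0,a)$ to $i$ and to $j$.
- At each vertex, under one fixed action, give weight $2N$ to each of two final transitions, with rewards 0 and 1.

The policy is uniform at $s_0$ and then takes the fixed action.

A kernel with $\kappa=1$ consists of a branching probability $p_a$ for each edge and a reward probability $v_i$ for each vertex. With $\phi(p)=-\log(4p(1-p))\ge0$,

$$\mathrm{KL}_D(q)=\sum_a\phi(p_a)+2N\sum_i\phi(v_i).$$

For an integer $T\ge1$, set

$$\varepsilon=2N(2k+1)(k+1)T,\qquad \alpha=e^{-(2k+2)T},\qquad \alpha'=e^{-(2k+1)T}/5.$$

Suppose such a cover exists. Set $v_i=\alpha$ on the cover and $v_i=1/2$ elsewhere. Let each action lead to an endpoint in the cover with probability $1-\alpha$. Since $\phi(\alpha)\le(2k+2)T$, the divergence is at most $(N+2Nk)(2k+2)T=\varepsilon$. The return is at most $2\alpha$.

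Suppose no such cover exists. Each vertex with $v_i\le\alpha'$ contributes more than $2N(2k+1)T$ to the divergence, so there are at most $k$ of them. Some edge avoids them all, and the return is at least $\alpha'/N$.

The ratio of the two bounds is $e^T/(10N)$, which exceeds any given constant for some $T=O(\log(2N))$. Since $\log(1/\alpha)$ is polynomial in the size of the graph, the additive claim follows as well. ∎

### C.3 Proofs for Sec. 4.3

**Proof of Prop. 4.2.** Let $M^\circ$ be the least favorable model, and let $A=\{\widehat L>L^*_\varepsilon\}$. By Thm. 4.1, no policy has return above $L^*_\varepsilon$ in $M^\circ$. Soundness therefore gives $\mathbb P_{M^\circ}(A)\le\delta$. The divergence between the two laws of the dataset is $n\,\mathrm{KL}_D(M^\circ)\le n\varepsilon$. By data processing,

$$n\varepsilon\ge\mathrm{kl}\big(\mathbb P_{M^\star}(A)\,\|\,\mathbb P_{M^\circ}(A)\big)\ge\mathbb P_{M^\star}(A)\log(1/\delta)-\log2.\qquad∎$$

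Both finite-sample upper bounds use the following inequality.

**Lemma C.1.** *Let $\alpha=1/(9\Lambda)$. For all $w$ and all $V\in[\eta,H+\eta]^{\mathcal S}$,*

$$\sum_h\log\mathbb E_{D_h}\big[(1+w\Delta_V/2)^{-\alpha}\big]\le-\frac\alpha2\,\mathcal L(w,V).$$

*Proof.* Fix a transition, and let $t=\log(1+w\Delta_V)\le\Lambda$. Then

$$z:=\log(1+w\Delta_V/2)=t/2+c,\qquad c:=\log\cosh(t/2).$$

The number $z$ lies between $0$ and $t$, and $z\ge-\log2$. Since $\Lambda\ge1$, we get $|z|\le|t|\wedge\Lambda$, and hence $z^2\le\Lambda(t^2\wedge|t|)$.

Next, $c\ge(t^2\wedge|t|)/9$. For $|t|\le1$ this follows from $\log\cosh y\ge y^2/2-y^4/12$, and for $|t|>1$ it then follows from convexity. So $\alpha z^2\le c$. As $|\alpha z|\le1$,

$$\exp(-\alpha z)\le1-\alpha z+\alpha^2z^2\le1-\alpha t/2.$$

Take expectations, use $\log(1+y)\le y$, and sum over the layers. ∎

**Proof of Thm. 4.3.** We use the method of types [CT06, Ch. 11]. There are at most $(n+1)^k$ possible values of $\widehat D$, and each has probability at most $\exp(-n\sum_h\mathrm{KL}(\widehat D_h\|D_h))$. Hence, for any $\varepsilon_0>0$,

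$$\mathbb P\Big(\sum_h\mathrm{KL}(\widehat D_h\|D_h)>\varepsilon_0\Big)\le(n+1)^k\exp(-n\varepsilon_0).\tag{6}$$

For the stated radius, the right side is $\delta$. We work on the complementary event. The chain rule gives $\mathrm{KL}_{\widehat D}(M^\star)\le\varepsilon_0$, so $J_{M^\star}(\widehat\pi)\ge\widehat L$ by Thm. 4.2.

Let $M$ be least favorable for $\widehat D$ at radius $\varepsilon_0$, and set $V=V^*_M+\eta$. Thms. 4.1 and 4.2 give $\widehat L\ge V(s_0)-4\eta$.

For any $w$, apply the inequality $\mathbb E_{\widehat D_h}f\le\mathrm{KL}(\widehat D_h\|D_h)+\log\mathbb E_{D_h}\exp f$ to $f=-\alpha\log(1+w\Delta_V/2)$. Summing over $h$ and using Lem. C.1,

$$-\alpha\,\widehat{\mathcal L}(w/2,V)\le\varepsilon_0-\frac\alpha2\mathcal L(w,V).$$

By Lem. 4.1 for $\widehat D$, we have $\widehat{\mathcal L}(w/2,V)\le\varepsilon_0$. So $\mathcal L(w,V)\le(2+18\Lambda)\varepsilon_0\le20\Lambda\varepsilon_0$ for all $w$. Lem. 4.2 now gives $V(s_0)\ge L^*_{20\Lambda\varepsilon_0}$. ∎

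**Proof of Cor. 4.1.** Soundness follows from Eq. (6) and the inequality $L_\varepsilon(\widehat\pi)\ge\widehat L$, neither of which uses Asm. 2.1.

Almost surely $\widehat D\to D$, and $\widehat D$ eventually has support $E$. From some point on, the empirical sets $\widehat{\mathcal Q}_\varepsilon$ and the set $\mathcal Q_\varepsilon$ lie in one compact subset of $(0,1]^E$. On this subset, $\mathrm{KL}_{\widehat D}\to\mathrm{KL}_D$ uniformly. So for each $\xi\in(0,\varepsilon)$, eventually

$$\mathcal Q_{\varepsilon-\xi}\subseteq\widehat{\mathcal Q}_\varepsilon\subseteq\mathcal Q_{\varepsilon+\xi}.$$

By Lem. 2.1 and Thm. 4.1, $L^*_\varepsilon$ is continuous in $\varepsilon>0$. With Thm. 4.2, this gives $\widehat L\to L^*_\varepsilon$.

Now suppose another learner with the same soundness has a certificate that converges in probability to $L$. For $0<\varepsilon'<\varepsilon$, Prop. 4.2 bounds the probability that it exceeds $L^*_{\varepsilon'}$ by $\varepsilon'/\varepsilon+o(1)$. This stays bounded away from one, so $L\le L^*_{\varepsilon'}$. Let $\varepsilon'$ increase to $\varepsilon$. ∎

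**Proof of Thm. 4.4.** Let $\beta=\log(2|\mathcal W|/\delta)$.

*Soundness.* Fix $w\in\mathcal W$, and let $V=V_{M^\star}^{\pi_w}+\eta$. As in the proof of Lem. 4.1, $\mathbb E_{D_h}[w\Delta_V]=0$ for every $h$. By independence, $\exp(n\widehat{\mathcal L}(w/2,V))$ has mean one. Markov's inequality and a union bound show that, with probability at least $1-\delta/2$, the function $V_{M^\star}^{\pi_w}$ is feasible in the definition of $\widehat\ell(w)$ for every $w\in\mathcal W$. On this event, $\widehat\ell(w)\le J_{M^\star}(\pi_w)$ for all $w\in\mathcal W$.

*Size of the certificate.* Let $w^\star$ maximize $\ell_\varepsilon$ over $\mathcal W$. Consider any $V\in\mathcal V$ with $V(s_0)+\eta<\ell_\varepsilon(w^\star)$. By the definition of $\ell_\varepsilon$, we have $\mathcal L(w^\star,V+\eta)>\varepsilon$. Lem. C.1 and Markov's inequality give

$$\mathbb P\big(n\widehat{\mathcal L}(w^\star/2,V+\eta)\le\beta\big)\le\exp(\alpha\beta-\alpha n\varepsilon/2)\le\frac{\delta}{2|\mathcal V|},$$

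since $n\varepsilon\ge2\beta+18\Lambda\log(2|\mathcal V|/\delta)$. So with probability at least $1-\delta/2$, no such $V$ is feasible for $w^\star$.

On the intersection of the two events, the feasible set for $w^\star$ is nonempty, and

$$J_{M^\star}(\pi_{\widehat w})\ge\widehat\ell(\widehat w)\ge\widehat\ell(w^\star)\ge\ell_\varepsilon(w^\star)-\eta.\qquad∎$$
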